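# Hidden volatility can be treated as observed: Le Cam equivalence in trend estimation under log-normal stochastic volatility

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study a trend of Hölder smoothness $s>1/2$, observed at $n$ equispaced points with log-normal stochastic volatility errors. The log-volatility has a known law and bounded variance. Its covariance is any mixture of AR(1) covariances whose coefficients stay away from $-1$. We prove that this experiment is asymptotically equivalent, in Le Cam's sense, to the one in which the volatility is observed and the noise variance is multiplied by a constant. No decay of correlations is needed, and the bound is uniform over the class, which includes long memory and persistence tending to one. We then give a necessary and sufficient condition for equivalence with i.i.d. Gaussian errors of the same Fisher information. For a fixed, non-degenerate AR(1) log-volatility and a twice continuously differentiable trend, generalized cross validation on transformed data beats the smallest average squared error of the kernel smoother on the original data by a constant factor.

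**2010 Mathematics Subject Classification:** 62B15, 62G08, 62G20, 60G10.

**KEYWORDS.** Nonparametric trend estimation, SV models, Le Cam distance, Long memory, Average squared error.

## 1. Introduction

Benhenni, Girard and Louhichi, in *On the excess of average squared error for data-driven bandwidths in nonparametric trend estimation* (BGL below), study kernel smoothing under stochastic volatility (SV) errors. They show that the excess of average squared error (ASE) of the generalized cross validation (GCV) bandwidth has the chi-square limit found by Härdle, Hall and Marron (1988) for i.i.d. errors. Their simulations show that this agreement sets in more slowly when the volatility is persistent. This raises a question about all procedures at once: when does a trend observed with SV errors pose the same statistical problem as one observed with i.i.d. errors, and what problem does it pose otherwise?

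Le Cam's distance makes the question precise. Brown and Low (1996) proved that Gaussian regression is equivalent to white noise for $s>1/2$. Grama and Nussbaum (2002a) treated independent non-Gaussian errors, for which the Fisher information replaces the inverse variance. Grama and Neumann (2006) treated autoregression, and Carter (2007) unknown variances. Schmidt-Hieber (2014) and Dette and Kroll (2022) allow dependent Gaussian errors. In Reiß (2011) the volatility is itself the parameter, and the preprint arXiv:2612.36936 studies local asymptotic normality for the finitely many parameters of a fractional SV model. We know of no equivalence theorem in the literature for errors driven by a dependent latent volatility. Such errors are neither Gaussian nor Markov, and their likelihood is an $n$-dimensional integral.

We answer the question for log-normal volatility under Condition (A) below and for every $s>1/2$. Hiding the volatility has the same effect as multiplying the noise variance by one constant, however strong the memory is. Equivalence with i.i.d. Gaussian errors is a separate matter, and we characterize it. For an AR(1) log-volatility of fixed positive variance and persistence $\gamma_n$, it holds exactly when $n^{(2s-1)/(2s+1)}(1-\gamma_n)\to\infty$. For covariances of order $k^{-\alpha}$, $0<\alpha<1$, it holds exactly when $2\alpha s>1$.

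The key fact is that the squared score of the errors, minus a constant multiple of the *hidden* precision, has short memory uniformly over the class (Lemma 5.2). Its proof uses the log-concavity of the posterior of the log-volatility, familiar in simulation methods (Shephard and Pitt (1997)), and the inequalities of Brascamp and Lieb (1976). The coupling of likelihoods follows Grama and Nussbaum (2002a, b). Our lower bound uses a Bayesian decision problem, in the spirit of Ray and Schmidt-Hieber (2018).

Section 2 sets out the model and the tools, and Section 3 states the results. Section 4 compares our criterion with the simulations of BGL. The proofs are in Section 5.

## 2. Model, experiments and useful tools

We observe
$$Y_i=r(i/n)+\epsilon_i,\qquad \epsilon_i=\sigma_iZ_i,\qquad \sigma_i=e^{X_i},\qquad 1\le i\le n. \tag{1}$$
The $Z_i$, $i\in\mathbb Z$, are i.i.d. standard normal and independent of $X$. A known constant factor in $\sigma_i$ can be removed by rescaling. The trend lies in a Hölder ball $\mathcal H(s,M)$: its derivatives up to order $k=\lceil s\rceil-1$ are bounded by $M$, and $|r^{(k)}(x)-r^{(k)}(y)|\le M|x-y|^{s-k}$. Fix $a\in[0,1)$ and $\tau_0>0$.

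**Condition (A).** $(X_i)_{i\in\mathbb Z}$ is a centered stationary Gaussian sequence with
$$\rho(k):=\mathrm{Cov}(X_0,X_k)=\int_{[-a,1]}\gamma^{|k|}\,\nu(d\gamma),$$
where $\nu$ is a positive measure of mass $\tau^2\le\tau_0^2$. The measure $\nu$ is known and may depend on $n$.

The log-normal model of BGL is $\nu=\tau^2\delta_\gamma$. Mixtures give multi-factor models and, as in Granger (1980), long memory. They include the ARFIMA$(0,d,0)$ log-volatility of Breidt, Crato and de Lima (1998), for which $\nu(d\gamma)\propto\gamma^{d-1}(1-\gamma)^{-2d}d\gamma$ on $(0,1)$. They also include high-frequency samples of any stationary Gaussian process with completely monotone covariance.

Put $W_i=Z_i/\sigma_i$ and
$$I=\mathbb E\big[\mathbb E(W_0\mid \epsilon_j,\ j\in\mathbb Z)^2\big],\qquad \kappa=\frac{I}{\mathbb E\sigma_0^{-2}},\qquad w_i=\kappa\sigma_i^{-2}.$$
Thus $I$ is the Fisher information per observation for a shift of the errors, and $\mathbb Ew_i=I$. Since $\mathbb E(\epsilon_0W_0)=1$, we have $e^{-2\tau^2}\le I\le e^{2\tau^2}$ and $e^{-4\tau^2}\le\kappa\le1$.

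We compare three experiments indexed by $r\in\mathcal H(s,M)$.

- In $\mathcal E_n$ one observes $(Y_i)_{i\le n}$ from (1).
- In $\mathcal O_n$ one observes $\big(\sigma_i,\ r(i/n)+\kappa^{-1/2}\sigma_iZ_i\big)_{i\le n}$.
- In $\mathcal G_n$ one observes $\big(r(i/n)+I^{-1/2}Z_i\big)_{i\le n}$.

The deficiency of one experiment relative to another is the smallest total variation error, uniform in $r$, with which a Markov kernel turns the first into the second. The Le Cam distance $\Delta$ is the larger of the two deficiencies. It bounds the difference of Bayes risks for any loss with values in $[0,1]$ (Le Cam and Yang (2000)). We write $H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$. For probability densities, $H$ dominates total variation and $H^2$ is subadditive over products.

Besides textbook inequalities, we use two results.

**Brascamp–Lieb inequality.** Under a density proportional to $e^{-\Psi}$ with $\nabla^2\Psi\succ0$, every smooth $F$ satisfies $\mathrm{Var}\,F\le\mathbb E[\nabla F^t(\nabla^2\Psi)^{-1}\nabla F]$. For vector-valued $F$, apply this to the coordinates and then to powers of $|F-\mathbb EF|$. Induction gives, for $q=2,4,8,\dots$,
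$$\|F-\mathbb EF\|_q\le C_q\big\|\,\|DF\,(\nabla^2\Psi)^{-1/2}\|_{HS}\big\|_q. \tag{2}$$

**Functional Hungarian construction** (Grama and Nussbaum (2002b), Theorem 2.4). Let $\xi_1,\dots,\xi_k$, $k\ge2$, be independent and centered, with variances in $[1,3]$ and $\mathbb Ee^{|\xi_j|}\le10$. They can be coupled with independent centered normal variables $N_j$ of the same variances so that
$$\mathbb E\Big(\sum_jf(j/k)(\xi_j-N_j)\Big)^2\le C\log^4k \tag{3}$$
for every $f$ with $|f|\le1$ and $|f(x)-f(y)|\le|x-y|^{1/2}$. The constant $C$ is absolute.

## 3. Main results with applications to stochastic volatility models

**Theorem 3.1.** *Let $s>1/2$ and $\eta>0$. There is a constant $C=C(s,M,a,\tau_0,\eta)$ such that, for every $\nu$ satisfying Condition (A),*
$$\Delta(\mathcal E_n,\mathcal O_n)\le C\,n^{-\frac{2s-1}{4s+2}+\eta}.$$

To decide when the volatility can be ignored altogether, define
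$$\delta_\ell^2=\mathrm{Var}\Big(\frac1\ell\sum_{i=1}^\ell X_i\Big),\qquad m_n=\lceil n^{2s/(2s+1)}\rceil,\qquad d_n=\min\big(1,\sqrt{n/m_n}\,\delta_{m_n}\big).$$

**Theorem 3.2.** *Let $s>1/2$ and let Condition (A) hold with $\nu\ne0$. For large $n$,*
$$\frac{c\,d_n}{\sqrt{\log(e/d_n)}}\le\Delta(\mathcal O_n,\mathcal G_n)\le C\,d_n,$$
*where $c,C>0$ depend only on $s,M,a,\tau_0$. Consequently, $\Delta(\mathcal E_n,\mathcal G_n)\to0$ if and only if $d_n\to0$.*

**Remark.** If $\nu$ is fixed and has no atom at $1$, no constant variance other than $1/I$ can be used in $\mathcal G_n$. Indeed, for constant trends $\mathcal O_n$ is a Gaussian shift with precision $\sum w_i\sim nI$. The kernels we construct depend on $s$ and $\nu$. We do not treat an unknown $\nu$, nor the Gamma and Bernoulli models of BGL.

### 3.1. Persistent and long memory volatility sequences

**Corollary 3.1.** *Let $s>1/2$ and let Condition (A) hold.*

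1. *If $\nu=\tau^2\delta_{\gamma_n}$ with $\tau>0$ fixed, then $\Delta(\mathcal E_n,\mathcal G_n)\to0$ if and only if $n^{(2s-1)/(2s+1)}(1-\gamma_n)\to\infty$.*
2. *If $\nu$ is fixed and $\rho(k)\asymp k^{-\alpha}$ as $k\to\infty$, with $0<\alpha<1$, then $\Delta(\mathcal E_n,\mathcal G_n)\to0$ if and only if $2\alpha s>1$. In that case $\Delta(\mathcal E_n,\mathcal G_n)=n^{-(2\alpha s-1)/(4s+2)+o(1)}$.*

For $s=2$ and ARFIMA$(0,d,0)$ log-volatility, the condition is $d<3/8$.

### 3.2. The smallest average squared error can be beaten

Take the setting of BGL, with their kernel and weight function $u$, and a fixed $r\in\mathcal C^2$ with $\int ur''^2\ne0$. Let $\nu=\tau^2\delta_\gamma$ be fixed, with $\tau>0$ and $|\gamma|<1$, and put $\sigma^2=\mathbb E\epsilon_0^2$. Let $T_n(h)$ be the ASE of the kernel smoother. Bandwidths range over an interval $H_n=[c_1n^{-1/5},c_2n^{-1/5}]$ whose interior contains the asymptotically optimal bandwidths for both noise variances $\sigma^2$ and $1/I$. Theorem 3.1 of BGL states that $n$ times the ASE-excess of GCV converges in law to $C_{\rm BGL}\,\chi_1^2$, with a constant proportional to $\sigma^2$.

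**Corollary 3.2.** *In this setting $\sigma^2I>1$. There is a randomized transformation $Y^*$ of $Y$, not depending on $r$, whose ASE $T_n^*$ and GCV bandwidth $\hat h^*$ satisfy*
$$\frac{T_n^*(\hat h^*)}{\min_{H_n}T_n}\xrightarrow{\ \mathbb P\ }(\sigma^2I)^{-4/5},\qquad n\Big(T_n^*(\hat h^*)-\min_{H_n}T_n^*\Big)\Longrightarrow\frac{C_{\rm BGL}}{\sigma^2I}\,\chi_1^2 .$$

So the agreement with the i.i.d. case of variance $\sigma^2$ is a property of the linear smoother. The experiment itself corresponds to the smaller variance $1/I$.

## 4. A comparison with the Monte-Carlo study of BGL

For $s=2$ and AR(1) log-volatility, $d_n^2$ is of the order of $\tau^2n^{1/5}/(1+n^{4/5}(1-\gamma))$, capped at one. The table gives this quantity for four persistent settings of BGL. Bold entries mark the smallest sample size at which they found their normal approximation adequate.

| $(\tau,\gamma)$ | $n=2^9$ | $n=2^{12}$ | $n=2^{15}$ |
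|---|---|---|---|
| (0.4, 0.9) | **0.035** | 0.011 | 0.003 |
| (0.75, 0.9) | 0.125 | **0.038** | 0.011 |
| (0.4, 0.98) | 0.141 | **0.051** | 0.015 |
| (0.75, 0.98) | 0.497 | 0.180 | **0.054** |

A single cut-off separates the adequate cases from the others. This is only an observation: Theorem 3.2 does not bound the error of that approximation.

## 5. Proofs

Throughout, $n$ is large and all bounds are uniform in $\nu$ and $r$. Products of vectors are coordinatewise, and $|v|_w^2=\sum w_iv_i^2$. An event is *negligible* if its probability is $O(n^{-K})$ for every $K$. We write $F=O_*(x)$ if $\|F\|_q\le C_{q,\eta}n^\eta x$ for all $q$ and all $\eta>0$. This notation is stable under products, conditional expectations and maxima of at most $n$ terms. For example, $\max_i\sigma_i^{\pm1}=O_*(1)$.

Consider a block of $m$ consecutive indices. Let $V\subset\mathbb R^m$ be the space of polynomials of degree less than $\lceil s\rceil$, with orthonormal basis $(u_j)_{j\ge1}$ and orthogonal projection $\Pi$. Let $G_w=\Pi\,\mathrm{diag}(w)\,\Pi$, acting on $V$. Then $\Pi_wy=G_w^{-1}\Pi(wy)$ is the projection onto $V$ for $|\cdot|_w$. With $s'=\min(s,1)$, put
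$$\mathcal U=\big\{u:\ |u_i|\le m^{-1/2},\ |u_i-u_k|\le m^{-1/2}(|i-k|/m)^{s'}\big\}.$$
The basis vectors lie in $C\mathcal U$. By Taylor's formula, the trend on the block is
$$\theta+g,\qquad \theta\in V,\qquad g\in C(m/m_n)^{s+1/2}\,\mathcal U. \tag{4}$$

### 5.1. Proof of Theorem 3.1

Fix a small $b>0$ and put $B=n^b$. The exponents in powers $B^C$ will not depend on $b$. Cut $\{1,\dots,n\}$ into *blocks* of length $m\asymp m_nB^{-7}$, and each block into *cells* of length $\ell\asymp mB^{-8}$. By (4), $u_0:=B^6g\in\mathcal U$.

**Step 1: conditionally independent cells.** Let $\Sigma$ be the covariance matrix of $X$ on a cell.

**Lemma 5.1.** *One can write $X=\mu+X^\circ$, with $\mu$ and $X^\circ$ independent, centered and Gaussian, so that $X^\circ$ is independent across the cells and the two outer half-lines. The covariance matrix $S$ of $\mu$ on a cell satisfies*
$$\sum_j\min(1,\lambda_j(S))\le C\log^2n. \tag{5}$$
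*Moreover, if $TT^t\preceq\Sigma$, then every vector $y=Tz$ satisfies $\sum(y_{i+1}-y_i)^2\le C|z|^2$.*

*Proof.* Split a unit-variance AR(1) sequence into its conditional mean given the values at the cell endpoints, and the residual. By the Markov property, the residuals in different cells are independent. Integrating the two covariance kernels against $\nu$ gives the decomposition. On a cell $\{1,\dots,\ell\}$,
$$S=\int(f_\gamma f_\gamma^t+g_\gamma g_\gamma^t)\,\nu(d\gamma),\qquad f_\gamma(i)=\gamma^i,\qquad g_\gamma(i)=\frac{\gamma^{\ell-i}-\gamma^{\ell+i}}{\sqrt{1-\gamma^{2\ell}}},$$
with $g_1=0$.

Let $E$ be spanned by the vectors that are polynomials of degree at most $C\log\ell$ on each interval $[2^j,2^{j+1})$, by their images under $i\mapsto\ell-i$, and by the last coordinate vector. Its dimension is $O(\log^2\ell)$.

Both $\gamma^i$ and $\gamma^{\ell-i}$ are within $1/\ell$ of $E$ in the supremum norm. For $\gamma=e^{-\lambda}$, the Taylor remainder of order $k$ about the midpoint of a dyadic interval is at most $2^{-k}$, because $(\lambda x)^ke^{-\lambda x}\le k!$. For $-a\le\gamma\le0$, only $O(\log\ell)$ coordinates exceed $1/\ell$, and $E$ reproduces them exactly.

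If $1-\gamma^{2\ell}\le1/\ell$, then $|g_\gamma|\le1$. Otherwise the coefficients in $g_\gamma$ are at most $\sqrt\ell$. In both cases $f_\gamma$ and $g_\gamma$ are within Euclidean distance $2$ of $E$. So the trace of $S$ on $E^\perp$ is bounded, and (5) follows.

Finally, the increments of a unit-variance AR(1) sequence have spectral density at most a constant times $(1-\gamma)/(1+\gamma)$. Hence the covariance matrix of the increments of $X$ has bounded norm, which is the last assertion. □

**Step 2: the score on a cell.** Let $p=e^{-U}$ be the density of the errors on a cell, and let $p_\mu=e^{-U_\mu}$ be their density given $\mu$. Put $\psi=\nabla U$ and $\psi^\mu=\nabla U_\mu$. These are evaluated at $\epsilon$ unless an argument is shown. In this step $\epsilon$ means the errors of the cell. Differentiating under the integral gives
$$\psi=\mathbb E(W\mid\epsilon),\qquad \nabla^2U=\mathrm{diag}\,\mathbb E(\sigma^{-2}\mid\epsilon)-\mathrm{Cov}(W\mid\epsilon), \tag{6}$$
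and likewise given $\mu$. Both $U$ and $U_\mu$ are even in each coordinate. The signs of the $\epsilon_i$ are independent, uniform, and independent of $\mu$, $X$ and the magnitudes $|\epsilon_i|$.

**Lemma 5.2.** *For deterministic vectors $c,u,v$ with $|u|_\infty,|v|_\infty\le1$:*

- *(a) $\|\nabla^2U\|+\|\nabla^2U_\mu\|=O_*(1)$;*
- *(b) $|\psi^\mu-\psi|=O_*(1)$;*
- *(c) $\sum c_i(\psi_i^2-w_i)=O_*(|c|)$;*
- *(d) $u^t\nabla^2U\,v$ and $u^t\nabla^2U_\mu v$ both equal $\sum u_iv_iw_i+O_*(\sqrt\ell)$.*

*Proof of (a).* Write $X=\mu_0+T\zeta$, with $\zeta$ standard normal and $TT^t\preceq\Sigma$. This covers the law of $X$ and its law given $\mu$. Given $\epsilon$, the density of $\zeta$ is proportional to $e^{-\Psi}$, where $Z_i=\epsilon_ie^{-X_i}$ and
$$\Psi=\tfrac12|\zeta|^2+\sum(X_i+\tfrac12Z_i^2),\qquad \nabla^2\Psi=\mathrm{Id}+2T^t\mathrm{diag}(Z^2)T.$$
Let $L-1$ be the length of the longest run of indices with $|Z_i|<1$. Then $L=O_*(1)$. For $y=Tz$, compare each $y_i$ with the value at the nearest index where $|Z_k|\ge1$. By Lemma 5.1,
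$$|y|^2\le CL^2\Big(\sum(y_{i+1}-y_i)^2+\sum Z_i^2y_i^2\Big)\le CL^2\,z^t\nabla^2\Psi\,z.$$
If there is no such index, the outer inequality follows from $\|\Sigma\|\le C\ell$.

Since $\partial W_i/\partial X_i=-2W_i$, the function $F=\langle c,W\rangle$ satisfies
$$\nabla F^t(\nabla^2\Psi)^{-1}\nabla F\le\Lambda|c|^2,\qquad \Lambda:=CL^2\max_iW_i^2=O_*(1). \tag{7}$$
The Brascamp–Lieb inequality gives $\|\mathrm{Cov}(W\mid\epsilon)\|\le\mathbb E(\Lambda\mid\epsilon)$, and likewise given $\mu$. Now use (6).

*Proof of (b).* Take $\zeta=(x,z)$, with $\mu=S^{1/2}x$ and $X^\circ$ a linear function of $z$. Given $\epsilon$, the density of $x$ is proportional to $e^{-\Phi}$, where $\Phi=-\log\int e^{-\Psi}dz$. Prékopa's theorem gives $\nabla^2\Phi\succeq\mathrm{Id}$.

Let $\mathsf M$ be the Jacobian of $\psi^\mu$ in $x$. From $\psi^\mu(y)=e^{-\mu}\psi^0(e^{-\mu}y)$ we get $\mathsf M=\mathsf M_0S^{1/2}$, where
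$$\mathsf M_0=-\mathrm{diag}(\psi^\mu)-\nabla^2U_\mu\,\mathrm{diag}(\epsilon).$$
By (a), $\|\mathsf M_0\|=O_*(1)$.

Fix a direction $y$ for $x$, and denote derivatives along $y$ by a subscript. Take moments given $(\epsilon,x)$. With $F=\langle c,W\rangle$,
$$y^t\nabla^2\Phi\,y-2\langle c,\mathsf My\rangle=\mathbb E(\Psi_{yy}-2F_y)-\mathrm{Var}(\Psi_y-F)+\mathrm{Var}F.$$
Apply the Brascamp–Lieb inequality in $z$ to the middle term, as in their treatment of marginals. The right side is then at least
$$\mathbb E\min_{y'}\big[(y,y')^t\nabla^2\Psi\,(y,y')-2\langle\nabla F,(y,y')\rangle\big]\ge-\bar\Lambda|c|^2,\qquad\bar\Lambda=\mathbb E(\Lambda\mid\epsilon,x),$$
by (7). Choosing $c=\mathsf My/\bar\Lambda$ gives $|\mathsf My|^2\le\bar\Lambda\,y^t\nabla^2\Phi\,y$.

The $j$th squared singular value of $\mathsf M(\nabla^2\Phi)^{-1/2}$ is therefore at most $\min(\bar\Lambda,\|\mathsf M_0\|^2\lambda_j(S))$. By (5), its Hilbert–Schmidt norm is $O_*(1)$. Since $\psi=\mathbb E(\psi^\mu\mid\epsilon)$, inequality (2), applied given $\epsilon$, proves (b).

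*Proof of (c).* Put $D=\psi^2-w$. Conditional independence of the cells gives $\psi_i^\mu=\mathbb E(W_i\mid\mu,\ \epsilon_j,\ j\in\mathbb Z)$. Hence $\mathbb E\psi_i^2\le I\le\mathbb E(\psi_i^\mu)^2$. Since $\mathbb Ew_i=I$, part (b) yields
$$|\mathbb ED|^2\le I\sum_i(I-\mathbb E\psi_i^2)\le I\,\mathbb E|\psi^\mu-\psi|^2=O_*(1).$$

Now take $X=\Sigma^{1/2}\zeta$. Integration by parts under $e^{-\Psi}$, where $\nabla\Psi=\zeta+\Sigma^{1/2}(1-Z^2)$, gives for every $y$
$$\mathrm{Cov}(\zeta,\langle y,W\rangle\mid\epsilon)=\Sigma^{1/2}\big[\mathrm{Cov}(Z^2,\langle y,W\rangle\mid\epsilon)-2y\psi\big]=-\Sigma^{1/2}\big[\epsilon\,(\nabla^2U\,y)+y\psi\big].$$
The second equality uses (6) and $Z^2=\epsilon W$. The left side has norm at most $\mathbb E(\Lambda\mid\epsilon)^{1/2}|y|$, because $\mathrm{Cov}(\zeta\mid\epsilon)\preceq\mathrm{Id}$.

Apply this with $y=2c\psi$, and regard $\langle c,D\rangle$ as a function of $(\zeta,Z)$. Its $X$-gradient is $\epsilon\,(\nabla^2U\,y)+2cw$. Therefore
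$$\nabla_\zeta\langle c,D\rangle=-2\Sigma^{1/2}(cD)+O_*(|c|),\qquad\nabla_Z\langle c,D\rangle=O_*(|c|), \tag{8}$$
with remainders measured in Euclidean norm.

Realize $(\zeta,Z)$ as a Brownian motion at time $1$, with filtration $(\mathcal F_t)$. For $q\ge2$, put $D(t)=\mathbb E(D\mid\mathcal F_t)$ and $k(t)=\sup_{|c|=1}\|\langle c,D(t)\rangle\|_q$. If $X'$ is an independent copy of $X$, then $|\Sigma^{1/2}(cD(t))|^2=\mathbb E'\langle cX',D(t)\rangle^2$. So the $L^q$ norm of $|\Sigma^{1/2}(cD(t))|$ is at most $C_qk(t)|c|$. The Clark–Ocone formula, Burkholder's inequality and (8) give
$$k(t)^2\le C_{q,\eta}\,n^\eta+C_q\int_0^tk(t')^2dt'.$$
Gronwall's lemma proves (c).

*Proof of (d).* Given the magnitudes, the off-diagonal part of $u^t\nabla^2U\,v$ is a Rademacher chaos of order two. Its variance is at most $2\ell\|\nabla^2U\|^2$, so it is $O_*(\sqrt\ell)$ by hypercontractivity. For the diagonal part, (6) gives
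$$\psi_i^2-\partial_{ii}U=\mathbb E\big((Z_i^2-1)\sigma_i^{-2}\mid\epsilon\big),$$
and $\sum u_iv_i(Z_i^2-1)\sigma_i^{-2}=O_*(\sqrt\ell)$. Now use (c). The same argument applies given $\mu$, after (b) is used to replace $(\psi^\mu)^2$ by $\psi^2$. □

From now on we work on a block. There $U$ and $U_\mu$ denote the sums of the cell potentials, and $\psi,\psi^\mu$ their gradients. Thus $p_\mu=e^{-U_\mu}$ is the true conditional density of the block, while $\psi$ does not involve $\mu$.

**Step 3: coupling the score with a Gaussian vector.** The next lemma will also be used for Theorem 3.2.

**Lemma 5.3.** *Let $w,w'$ be any positive random vectors such that $\|w_i\|_8$, $\|w_i'\|_8$ and $\|1/w_i'\|_8$ are at most $C$. Suppose that*
$$\Big\|\sum_{i\in J}c_i(w_i-w_i')\Big\|_8\le\beta\sqrt{m|J|}\,|c|_\infty$$
*for all intervals $J$ and all deterministic $c$. Then there is an orthogonal matrix $O=O(w,w')$ such that $\mathbb E|O(\sqrt w\,u)-\sqrt{w'}\,u|^2\le C\beta^2$ for all $u\in\mathcal U$.*

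*Proof.* Bisect the block repeatedly. For an interval $J$ with halves $J',J''$, put
$$c_J^w=\sqrt{w(J')w(J'')/w(J)}\,\big(u^w_{J'}-u^w_{J''}\big),$$
where $w(J)=\sum_Jw_i$ and $u_J^w$ is the $w$-weighted mean of $u$ on $J$. Add the root coefficient $\sum w_iu_i/(\sum w_i)^{1/2}$. These are the coordinates of $\sqrt w\,u$ in an orthonormal basis, the unbalanced Haar basis of Girardi and Sweldens (1997). Let $O$ map this basis to the one for $w'$.

Subtracting a constant from $u$, we may assume that $|u_i|\le\omega:=m^{-1/2}(|J|/m)^{s'}$ on $J$. Set
$$\Theta=\sum_{K=J',J''}\frac{|w(K)-w'(K)|+\omega^{-1}|\sum_K(w_i-w_i')u_i|}{w'(K)}.$$
Then $|c_J^w-c_J^{w'}|\le C\omega\sqrt{w(J)+w'(J)}\,\Theta$. For $\Theta\le1/2$ this is a Lipschitz bound. For $\Theta>1/2$ it follows by bounding each coefficient separately.

Jensen's and Hölder's inequalities give $\|\Theta\|_4\le C\beta\sqrt{m/|J|}$. Hence $\mathbb E(c_J^w-c_J^{w'})^2\le C\beta^2(|J|/m)^{2s'}$. The root coefficient is handled in the same way. The sum over $J$ is bounded because $2s'>1$. □

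**Lemma 5.4.** *From $(X,\epsilon)$ on the block and independent randomness, one can draw a vector $z$ that is $\mathcal N(0,\mathrm{diag}\,w)$ given $X$ and the magnitudes, and that satisfies*
$$\sup_{u\in\mathcal U}\mathbb E\langle u,\psi-z\rangle^2\le B^C/m.$$

*Proof.* Given the magnitudes, the $\psi_i$ are independent signs multiplied by $|\psi_i|$. Let $\bar\psi=\max|\psi_i|$. Split the block into consecutive groups on each of which $\sum\psi_i^2\in[\bar\psi^2,3\bar\psi^2]$.

By Jensen's inequality, $|\psi_i|\ge|Z_i|\sigma_i/\mathbb E(\sigma_i^2\mid\epsilon)$, where the conditioning is on the cell of $i$. Runs with $|Z_i|<1$ have length $O_*(1)$. So the largest group length $L'$ is $O_*(1)$.

Apply (3) to the group sums divided by $\bar\psi$; if there is only one group, any coupling will do. Split each resulting normal variable into independent normal terms of variances $\psi_i^2$. We obtain a conditionally standard normal vector $\zeta$.

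Replacing $u$ by its first value in each group costs a variance of at most $\bar\psi^2L'/m$, both for the signs and for $\zeta$. As a function of the rescaled group index, these first values are bounded by $m^{-1/2}$ and have Hölder-$1/2$ constant at most $C\sqrt{L'/m}$. Therefore
$$\mathbb E\big(\langle u,\psi\rangle-\langle|\psi|u,\zeta\rangle\big)^2=O_*(1/m),$$
where $|\psi|=(|\psi_i|)_i$ in this formula. To make the coupling measurable, first round the $|\psi_i|$ up to multiples of $1/m$. This costs $O(m^{-2})$.

Summing Lemma 5.2(c) over the cells shows that Lemma 5.3 applies to the pair $(\psi^2,w)$, with $\beta=B^5m^{-1/2}$. Take $z=\sqrt w\,O\zeta$. □

**Step 4: expansion of the likelihood.** Put $R=B^3$. Let $\hat u(y)$ be a measurable minimizer of $|\Pi\psi(y-u)|$ over $u\in V$, $|u|\le R$. Define
$$\hat\theta(y)=\Pi y+\hat u(y-\Pi y).$$
Then $\hat\theta(y+\theta)=\hat\theta(y)+\theta$ for all $\theta\in V$.

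**Lemma 5.5.** *Outside a negligible event, $B^{-1}\le w_i\le B$, $|\Pi\psi|\le B$ and $|\langle g,\psi\rangle|\le B^{-5}$. Moreover, the following hold with errors at most $B^Cm^{-1/2}$, uniformly over $v=t+\lambda g$ with $t\in V$, $|t|\le R$ and $|\lambda|\le1$:*
$$\log\frac{p_\mu(\epsilon-v)}{p_\mu(\epsilon)}\approx\langle v,\psi\rangle-\tfrac12|v|_w^2,\qquad|v|^2_{\psi^2}\approx|v|_w^2,\qquad\hat\theta(\epsilon+\lambda g)\approx G_w^{-1}\Pi\psi+\lambda\Pi_wg.$$

*Proof.* For $j\ge0$, Khintchine's inequality and Lemma 5.2(b) show that $\langle u_j,\psi\rangle$ and $\langle u_j,\epsilon\rangle$ are $O_*(1)$, and that $\langle u_j,\psi^\mu-\psi\rangle=O_*(\ell^{-1/2})$. This gives the first assertions, and also $|\Pi\epsilon|\le B$. The second approximation follows from Lemma 5.2(c).

Let $\Omega_0=\{\max\sigma_i^{-2}\le B\}$, whose complement is negligible. Fix $v=\sum_{j\ge0}x_ju_j$ with $|x|\le3R$. On $\Omega_0$, each cell has $\sum v_i^2\sigma_i^{-2}\le CR^2B\ell/m\le1$. Given $(\mu,X)$, the likelihood ratio of $\epsilon-v$ to $\epsilon$ on a cell thus has second moment at most $e$. By the Cauchy–Schwarz inequality, Lemma 5.2(d) remains true on $\Omega_0$ at the point $\epsilon-v$, with the same $w$. Summing over the cells,
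$$\mathbf 1_{\Omega_0}\big(u_j^t\nabla^2U(\epsilon-v)u_k-\langle u_j,wu_k\rangle\big)=O_*(\ell^{-1/2}),$$
and likewise for $U_\mu$.

Up to sign, these are the derivatives in $x_k$ of $\langle u_j,\psi(\epsilon-v)-\psi+wv\rangle$, which vanishes at $x=0$. The dimension of $x$ is fixed, so Morrey's inequality bounds the supremum of this function by the $L^q(dx)$ norm of its gradient, for large $q$. Outside a negligible event we obtain
$$\sup_{|x|\le3R}|\langle u_j,\psi(\epsilon-v)-\psi+wv\rangle|\le B^Cm^{-1/2}.$$
The same holds with $\psi^\mu(\epsilon-v)$ in place of $\psi(\epsilon-v)$. Integrating that version along the segment from $0$ to $v$ gives the first approximation.

For the third, put $t^*=G_w^{-1}\Pi\psi+\lambda\Pi_wg$. Uniformly over the search region, $\Pi\psi(\epsilon+\lambda g-t)\approx G_w(t^*-t)$. The point $t^*$ lies in that region, since $|t^*|\le2B^2$, and $\|G_w^{-1}\|\le B$. □

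**Step 5: comparison on a block.** Let $Q$ be the joint law of $(\mu,X,e,N)$, where $e$ is the error vector and $N=z/w$. The vector $z$ is drawn separately on each block by Lemma 5.4. Under $Q$ the blocks are independent given $\mu$. In this step, $\psi=\psi(e)$ unless stated otherwise.

Let $\varphi$ be the centered normal density on $V$ with covariance $B^{-12}\mathrm{Id}$. For $t\in V$ and $v=t+g$, define three functions on a block:
$$A=\frac{p_\mu(e-v)}{p_\mu(e)}\,\varphi(\hat\theta(e)),\qquad A^*=e^{\langle v,z\rangle-|v|_w^2/2}\,\varphi(\Pi_wN),\qquad\tilde A=e^{\langle v,\psi\rangle-|v|^2_{\psi^2}/2}\,\varphi(\hat\theta(e)).$$
We regard them as densities with respect to $dt\otimes Q$.

The first two have a direct meaning. Given data $Y=\theta+g+\epsilon$ from $\mathcal E_n$, draw $\xi\sim\varphi$ and put
$$\tilde\theta=\hat\theta(Y)+\xi,\qquad e=Y-\tilde\theta,\qquad t=\theta-\tilde\theta. \tag{9}$$
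By equivariance, $(\mu,t,e)$ then has the law given by $A$. Similarly, given data $(X,Y^*)$ from $\mathcal O_n$, put
$$\tilde\theta=\Pi_wY^*+\xi,\qquad N=Y^*-\tilde\theta,\qquad t=\theta-\tilde\theta. \tag{10}$$
Then $(X,t,N)$ has the law given by $A^*$. In particular, $A$ and $A^*$ are probability densities given $\mu$.

Choose $C_0$ with $B^{C_0}\ge2\sup\varphi$, and write $f^\wedge=\min(f,B^{C_0})\mathbf 1\{|t|\le R\}$. We claim that $A$ gives negligible mass to $\{A\ne A^\wedge\}$.

In (9) we have $e=\epsilon+v$ and $t=-\hat\theta(\epsilon+g)-\xi$. Apply Lemma 5.5 to the true errors $\epsilon$ and their volatility. Outside a negligible event,
$$v=v_0+g+v_1,\qquad v_0=-G_w^{-1}\Pi\psi(\epsilon),\qquad |v_0|\le B^2,$$
with $v_1\in V$ and $|v_1|\le B^{-4}$. Hence $|t|\le R$, and
$$\log\frac{p_\mu(\epsilon+v)}{p_\mu(\epsilon)}=\tfrac12|v_0|_w^2+o(1)\ge-\log2.$$
This proves the claim. The same computation for (10), where the expansions are exact, proves it for $A^*$. So $H^2(A,A^\wedge)$ and $H^2(A^*,A^{*\wedge})$ are $O(1/m)$.

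Now put $\Xi=\sum_{j\ge0}|\langle u_j,\psi-z\rangle|$, so that $\mathbb E\Xi^2\le B^C/m$. Recall that $\Pi_wN=G_w^{-1}\Pi z$. By Lemma 5.5, outside a $Q$-negligible event and for $|t|\le R$,
$$|\log A-\log\tilde A|\le B^Cm^{-1/2},\qquad\min(1,|\log\tilde A-\log A^*|)\le B^C(m^{-1/2}+\Xi).$$
For positive $f,f'$ we have $|\sqrt{f^\wedge}-\sqrt{f'^\wedge}|\le B^{C_0/2}\min(1,|\log f-\log f'|)$. The ball $\{|t|\le R\}$ has volume at most $B^C$. Consequently,
$$H^2(A,\tilde A^\wedge)+H^2(\tilde A^\wedge,A^*)\le B^C/m.$$

It remains to normalize $\tilde A^\wedge$. Let $\mathcal Z>0$ be the average of $\int\tilde A^\wedge dt$ over the signs of $e$, and put $\bar A=\tilde A^\wedge/\mathcal Z$. This is a probability density given $\mu$, and it is a function of $(t,e)$ alone. Given $X$ and the magnitudes, $A^*$ has mass $1$ and $\tilde A^\wedge$ has mass $\mathcal Z$. Therefore
$$H^2(\tilde A^\wedge,\bar A)=\mathbb E(\sqrt{\mathcal Z}-1)^2\le H^2(\tilde A^\wedge,A^*).$$
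Thus $A$, $\bar A$ and $A^*$ are within $B^C/m$ of each other in $H^2$.

**Step 6: the Markov kernels.** Multiply the densities over the blocks, obtaining laws $\mathbf A$, $\bar{\mathbf A}$ and $\mathbf A^*$. They share the same law of $\mu$, and they are products given $\mu$. Their mutual total variation distances are therefore at most
$$\varepsilon_n:=(B^Cn/m^2)^{1/2}\le B^{C'}n^{-(2s-1)/(4s+2)}.$$

To pass from $\mathcal O_n$ to $\mathcal E_n$, perform (10), draw $e$ from $Q(\cdot\mid X,N)$, and output $\tilde\theta+e$. The output is distributed as $\theta-t+e$ under $\mathbf A^*$. Under $\mathbf A$, this variable has exactly the law of $Y$. The error is at most $\varepsilon_n$.

To pass from $\mathcal E_n$ to $\mathcal O_n$, perform (9), draw $(X,N)$ from $Q(\cdot\mid e)$, and output $(X,\tilde\theta+N)$. The law of $(t,e)$ is within $\varepsilon_n$ of its law under $\bar{\mathbf A}$. The density of $\bar{\mathbf A}$ depends only on $(t,e)$, so drawing from $Q(\cdot\mid e)$ reconstructs $\bar{\mathbf A}$ from that marginal. Finally, $\bar{\mathbf A}$ is within $\varepsilon_n$ of $\mathbf A^*$, under which the output has the law required in $\mathcal O_n$. The error is at most $2\varepsilon_n$.

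Neither kernel depends on $r$. Since $b$ is arbitrarily small, the theorem follows. □

### 5.2. Proof of Theorem 3.2

Put $\bar\delta_\ell^2=\int(1+\ell(1-\gamma))^{-1}\nu(d\gamma)$. Summing geometric series gives $\ell^{-1}\sum_{k<\ell}|\rho(k)|\le C\bar\delta_\ell^2$. For $\gamma<1$, the AR(1) correlation matrix $\Sigma_\gamma$ of order $\ell$ satisfies $\mathbf 1^t\Sigma_\gamma^{-1}\mathbf 1=1+(\ell-1)(1-\gamma)/(1+\gamma)$, while $\Sigma_1=\mathbf 1\mathbf 1^t$. Hence the covariance matrix of $\ell$ consecutive $X_i$ dominates $c\bar\delta_\ell^2\mathbf 1\mathbf 1^t$. In particular,
$$\delta_\ell^2\asymp\bar\delta_\ell^2,\qquad\text{and }\ \ell\bar\delta_\ell^2\ \text{ increases with }\ell. \tag{11}$$
Inequality (2) for the Gaussian law and Minkowski's inequality give, for an interval $J$,
$$\Big\|\sum_Jc_i(w_i-I)\Big\|_8\le C\Big(\sum_{i,k\in J}|c_ic_k\rho(i-k)|\Big)^{1/2}\le C|J|\,\delta_{|J|}\,|c|_\infty. \tag{12}$$
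Write $\delta=\delta_{m_n}$.

**Upper bound.** Use blocks of length $m\asymp m_n$, so that $g\in C\mathcal U$. By (11) and (12), Lemma 5.3 applies to the pair $(w,I\mathbf 1)$ with $\beta=C\delta$. Define
$$F=I^{-1/2}O\,\mathrm{diag}(\sqrt w),\qquad\mathsf T=F+(\mathrm{Id}-F)\Pi_w,\qquad\Xi^2=|Fg-g|^2+\Xi_0^2,$$
where $\Xi_0^2=\sum_{j\ge1}|Fu_j-u_j|^2$. Then $\mathbb E\Xi^2\le C\delta^2$.

Consider the event on which $\|G_w-I\,\mathrm{Id}\|\le I/2$ and $\Xi_0$ is below a small constant. Its complement has probability at most $C\delta^2$. On this event,
$$\mathsf T(\theta+g)-(\theta+g)=(F-\mathrm{Id})(g-\Pi_wg)$$
has norm at most $C\Xi$. Also, $\sqrt I\,\mathsf T\,\mathrm{diag}(w^{-1/2})$ differs from $O$ by at most $C\Xi_0$ in Hilbert–Schmidt norm. So $\mathsf T$ is invertible. Given $w$, it maps the block of $\mathcal O_n$ to a normal law within $C\Xi^2$, in $H^2$, of the block of $\mathcal G_n$. Off this event take $\mathsf T=\mathrm{Id}$.

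In one direction we apply $\mathsf T$. In the other we simulate $X$ and apply $\mathsf T^{-1}$. Summing over the blocks gives $\Delta^2\le C(n/m_n)\delta^2$.

**Lower bound.** Put $m=m_n$ and $D=\min(\lfloor n/m\rfloor,\lceil\delta^{-2}\rceil)$, so that $\sqrt D\,\delta\asymp d_n$. On the $j$th of $D$ consecutive blocks of length $m$, let the trend be $\theta_j\phi$. Here $\phi_i=m^{-1/2}f(i/m)$, where $f$ is a small fixed smooth bump supported in $(0,1)$. The $\theta_j$ are independent and uniform on $\{-1,0,1\}$. All these trends lie in $\mathcal H(s,M)$.

Put $\mathcal I_0=I|\phi|^2$ and $\chi(t)=(1-|t|)_+$. A decision is a family $(\omega_j,t_j)\in\{0,1\}\times\mathbb R$. Define
$$\mathcal L=D^{-1/2}\sum_j\omega_j\chi(t_j)\Big(e^{t_j}\mathbf 1_{\theta_j=-1}+e^{-t_j}\mathbf 1_{\theta_j=1}-2e^{-\mathcal I_0/2}\mathbf 1_{\theta_j=0}\Big).$$
The loss is $\mathcal L$ clipped to $[-K,K]$.

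In $\mathcal G_n$ the $\theta_j$ are independent given the data. Their posterior probabilities satisfy $\pi_{\pm1}=\pi_0e^{\pm y_j-\mathcal I_0/2}$ for some statistic $y_j$. Since $e^{t-y}+e^{y-t}\ge2$, every term of $\mathcal L$ has nonnegative posterior mean, whatever the decision. By Hoeffding's inequality, the Bayes risk is at least $-Ce^{-cK^2}$.

In $\mathcal O_n$, put $\mathcal I_j=\sum\phi_i^2w_i$ on block $j$. Choose $\omega_j=\mathbf 1\{\mathcal I_j>\mathcal I_0\}$ and $t_j=\sum\phi_iw_iY_i^*$. Given $X$ and $\theta_j$, the statistic $t_j$ is $\mathcal N(\theta_j\mathcal I_j,\mathcal I_j)$. Given $X$, the terms of the sum are independent, with means
$$\tfrac23\,\omega_j\,\big(e^{-\mathcal I_j/2}-e^{-\mathcal I_0/2}\big)\int\chi\,d\mathcal N(0,\mathcal I_j)\le0. \tag{13}$$

We have $\mathbb E\mathcal I_j=\mathcal I_0$, and $\|\mathcal I_j-\mathcal I_0\|_4\le C\delta$ by (12). Moreover,
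$$\mathrm{Var}\,\mathcal I_j=I^2\sum_{i,k}\phi_i^2\phi_k^2\big(e^{4\rho(i-k)}-1\big)\ge4I^2\sum_{i,k}\phi_i^2\phi_k^2\rho(i-k)\ge c\delta^2.$$
Hölder's inequality gives $\mathbb E(\mathcal I_j-\mathcal I_0)_+\ge c\delta$. Since $\delta\le\tau_0$, this remains true after restriction to $\{\mathcal I_j\le C_1\}$, for a large constant $C_1$. On that event, (13) is at most $-c(\mathcal I_j-\mathcal I_0)_+$.

It follows that $\mathbb E(\mathcal L\mid X)\le-\Gamma$, where $\Gamma\ge0$, $\mathbb E\Gamma\ge cd_n$ and $\|\Gamma\|_2\le Cd_n$. Truncating $\Gamma$ at a large multiple of $d_n$ preserves half of its mean. By Hoeffding's inequality again, the risk of this decision is at most $-cd_n+Ce^{-cK^2}$ for large $K$.

Take $K=C\sqrt{\log(e/d_n)}$ with $C$ large. The two Bayes risks differ by at least $cd_n$, and the loss has range $2K$. This proves the lower bound. The last assertion follows from Theorem 3.1 and the triangle inequality. □

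### 5.3. Proof of Corollary 3.1

In the first case, (11) gives $\delta_m^2\asymp(1+m(1-\gamma_n))^{-1}$. In the second, $\delta_m^2\asymp m^{-\alpha}$, so $d_n\asymp\min(1,n^{-(2\alpha s-1)/(4s+2)})$. Since $\alpha<1$, the bound of Theorem 3.1 is then of smaller polynomial order than $d_n$ when $\eta$ is small. Apply Theorem 3.2. □

### 5.4. Proof of Corollary 3.2

The Cauchy–Schwarz inequality gives $\sigma^2I\ge1$. Equality would force $\mathbb E(W_0\mid\epsilon)=\epsilon_0/\sigma^2$, and hence $\mathbb E\epsilon_0^4=\sigma^2\mathbb E(\epsilon_0^3W_0)=3\sigma^4$. But $\mathbb E\epsilon_0^4=3\sigma^4e^{4\tau^2}$, so $\sigma^2I>1$.

Corollary 3.1 with $s=2$ provides $Y^*$, whose law is within $o(1)$ in total variation of the regression with i.i.d. $\mathcal N(0,1/I)$ errors. Theorem 3.1 of BGL, applied to those errors, gives the second limit.

For the first limit we use Lemmas 2.1 and 4.2 of Benhenni, Girard and Louhichi (2021). They cover stationary martingale difference errors with all moments. They show that the ASE is equivalent in probability, uniformly on $H_n$, to $A_1h^4+A_2\mathrm{Var}(\epsilon_0)/(nh)$, where $A_1$ and $A_2$ do not depend on the errors. The minimum of this expression is proportional to $\mathrm{Var}(\epsilon_0)^{4/5}$. Apply this to both error sequences, and use the second limit to replace $\min T_n^*$ by $T_n^*(\hat h^*)$. □

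## References

Benhenni, K., Girard, D. A. and Louhichi, S. (BGL). On the excess of average squared error for data-driven bandwidths in nonparametric trend estimation.

Benhenni, K., Girard, D. A. and Louhichi, S. (2021). On bandwidth selection problems in nonparametric trend estimation under martingale difference errors. arXiv:2003.10164.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 366–389.

Breidt, F. J., Crato, N. and de Lima, P. (1998). The detection and estimation of long memory in stochastic volatility. *J. Econometrics* 83, 325–348.

Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.* 24, 2384–2398.

Carter, A. V. (2007). Asymptotic approximation of nonparametric regression experiments with unknown variances. *Ann. Statist.* 35, 1644–1673.

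Dette, H. and Kroll, M. (2022). Asymptotic equivalence for nonparametric regression with dependent errors: Gauss–Markov processes. *Ann. Inst. Statist. Math.* 74; arXiv:2104.09485.

Girardi, M. and Sweldens, W. (1997). A new class of unbalanced Haar wavelets that form an unconditional basis for $L_p$ on general measure spaces. *J. Fourier Anal. Appl.* 3, 457–474.

Grama, I. and Neumann, M. H. (2006). Asymptotic equivalence of nonparametric autoregression and nonparametric regression. *Ann. Statist.* 34, 1701–1732.

Grama, I. and Nussbaum, M. (2002a). Asymptotic equivalence for nonparametric regression. *Math. Methods Statist.* 11, 1–36.

Grama, I. and Nussbaum, M. (2002b). A functional Hungarian construction for sums of independent random variables. *Ann. Inst. H. Poincaré Probab. Statist.* 38, 923–957; theorem numbering as in arXiv:2412.15043.

Granger, C. W. J. (1980). Long memory relationships and the aggregation of dynamic models. *J. Econometrics* 14, 227–238.

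Härdle, W., Hall, P. and Marron, J. S. (1988). How far are automatically chosen regression smoothing parameters from their optimum? *J. Amer. Statist. Assoc.* 83, 86–95.

Le Cam, L. and Yang, G. L. (2000). *Asymptotics in Statistics*, 2nd ed. Springer.

*Local asymptotic normality for partially observed fractional stochastic volatility models with non-Gaussian noise* (2026). arXiv:2612.36936.

Ray, K. and Schmidt-Hieber, J. (2018). The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. *Math. Stat. Learn.* 1, 101–170.

Reiß, M. (2011). Asymptotic equivalence for inference on the volatility from noisy observations. *Ann. Statist.* 39, 772–802.

Schmidt-Hieber, J. (2014). Asymptotic equivalence for regression under fractional noise. *Ann. Statist.* 42, 2557–2585.

Shephard, N. and Pitt, M. K. (1997). Likelihood analysis of non-Gaussian measurement time series. *Biometrika* 84, 653–667.
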